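# SPARSE, NEARLY ORTHONORMAL NULL-SPACE BASES FOR NETWORK SADDLE POINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null-space method needs a basis $Z$ for the kernel of the constraint matrix, and the usual choices are either sparse or well conditioned. We prove that both properties can be had together when the constraint matrix $B\in\mathbb{R}^{m\times n}$ is the unweighted, reduced incidence matrix of any connected graph. For $0<\epsilon<1$ there is a matrix $Z$ with exactly $n-m$ columns such that $BZ=0$, $\|Z^TZ-I\|_2\le\epsilon$, and $Z$ has $O(\epsilon^{-2}n\log^{24}n)$ nonzeros. The basis depends only on $B$ and $\epsilon$. For every symmetric (1,1) block that is positive definite on the kernel of $B$, it gives a sparse null-space preconditioner whose nontrivial eigenvalues are, to within factors $1\pm\epsilon$, those obtained with an orthonormal basis. We also show that a factor $\log n$ and a polynomial dependence on $1/\epsilon$ are necessary, and that exactly orthonormal bases can require $\Omega(n^{33/32})$ nonzeros. The results are asymptotic, and the construction takes polynomial, rather than nearly linear, time.

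**Key words.** null-space method, saddle point systems, sparse null-space basis, cycle space, preconditioning

**AMS subject classifications.** 65F08, 65F25, 65F50, 05C50

## 1. Introduction.

Our subject is the saddle point system

$$\mathcal{A}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}A&B^T\\B&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}$$

in which $B\in\mathbb{R}^{m\times n}$ has rank $m$, $1\le m<n$, and the symmetric matrix $A$ is positive definite on $\ker B$. Unless we say otherwise, $B$ is a *gradient matrix*: each column has either a single nonzero, equal to $\pm1$, or two nonzeros, equal to $1$ and $-1$. Equivalently, $B$ is the incidence matrix, less one row, of a connected graph $G$ with $n$ edges, possibly parallel. Such constraints express conservation in electrical networks, in network optimization, and in mixed discretizations of Darcy flow [3, 4]. They are the constraints of the $\mathcal{F}$-matrices in [18, section 4.4].

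Given a matrix $Z$ whose $d=n-m$ columns form a basis of $\ker B$, the *null-space method* reduces (1.1) to a positive definite system with matrix $Z^TAZ$. One would like $Z$ to be sparse, so that products with this matrix are cheap, and well conditioned, so that few products are needed. Finding such a basis is an old problem, sometimes called the nice basis problem; see [5, section 6] and [8, 11]. An orthonormal basis is ideal for conditioning but is in general dense. At the other extreme, if $B=[B_1\ B_2]$ with $B_1$ nonsingular, the fundamental basis

$$Z_f=\begin{bmatrix}-B_1^{-1}B_2\\I\end{bmatrix}\tag{1.2}$$

is cheap to apply but may be badly conditioned [4]. Pestana and Rees [18] built preconditioners for (1.1) on $Z_f$, whose effectiveness rests on an approximation $\widetilde N$ to $N=Z_f^TAZ_f$. For their $\mathcal{F}$-matrices the choice $\widetilde N=I$ often took hundreds of iterations, and the better choice, an incomplete Cholesky factorization, required $N$ to be formed.

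Much is known about sparsity alone. Every graph has a basis of cycles with $O(n\log n)$ nonzeros [19], and Knauer [14] recently obtained one with $O(\log n)$ nonzeros in each row. A low-stretch spanning tree [1] gives a fundamental basis for which both the number of nonzeros and the condition number $\kappa(Z_f^TZ_f)$ are $O(n\log n\log\log n)$; see Schaub et al. [21] for its use in solvers. However, bases of cycles cannot in general be well conditioned (Proposition 5.1). Better conditioned bases have been developed for meshes. These include divergence-free wavelets on regular grids [17], the multilevel basis of Sarin and Sameh [20], and the approximate hierarchical matrix basis of Le Borne and Cook [15]. We have not found in the literature a basis that, for every graph, combines a bounded condition number with a subquadratic number of nonzeros.

In this paper we show that, up to logarithmic factors, no compromise is needed. We write $\|\cdot\|$ for the 2-norm and $\operatorname{nnz}$ for the number of nonzeros. All implied constants are absolute.

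**THEOREM 1.1.** *Let $B\in\mathbb{R}^{m\times n}$ be a gradient matrix of rank $m<n$, and let $0<\epsilon<1$. Then there is a matrix $Z\in\mathbb{R}^{n\times(n-m)}$ such that*

$$BZ=0,\qquad \|Z^TZ-I\|\le\epsilon,\qquad \operatorname{nnz}(Z)=O(\epsilon^{-2}n\log^{24}n).$$

No assumption is made on the degrees, separators, or geometry of $G$. The constraint holds exactly, and $Z$ is a basis rather than a redundant spanning set. The proof is an algorithm that succeeds with probability at least $1/2$. It uses polynomially many scalar and dense matrix operations, including symmetric eigendecompositions, in exact arithmetic.

The idea is to write the columns of an orthonormal basis as sums of cycles and to keep a random sample of the terms. This preserves $BZ=0$, but it is affordable only if the basis has two further properties. Its matrix of absolute values must have small norm, and for each $h$ only about $n/h$ of its columns may need cycles longer than $h$.

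The paper is arranged as follows. In section 2 we construct orthonormal bases that have the first property and vanish on prescribed sets of edges. Section 3 chooses these sets so that the second property holds, and completes the proof of Theorem 1.1. We apply the result to null-space preconditioners in section 4, give lower bounds in section 5, and conclude in section 6.

## 2. Orthonormal bases with small absolute norm.

Let $L=\lceil\log_2 2n\rceil$. We write $|X|$ for the entrywise absolute value of $X$ and define the *absolute norm* $\|X\|_+=\|\,|X|\,\|$. This norm is submultiplicative, does not increase on passing to a submatrix, and satisfies

$$\|X\|\le\|X\|_+\le\|X\|_F,\qquad \|[X_1\ \cdots\ X_k]\|_+^2\le\sum_i\|X_i\|_+^2 .$$

Vectors in $\ker B$ are called *circulations*. A *cycle* is the $\{0,\pm1\}$ vector $\gamma$ of an oriented simple cycle of $G$, and its length is $\operatorname{nnz}(\gamma)$. Every circulation has a *conformal decomposition* $z=\sum a_\gamma\gamma$, with at most $n$ terms, $a_\gamma>0$, and $|z|=\sum a_\gamma|\gamma|$. For a set $S$ of edges, $\mathcal{C}(S)$ is the space of circulations that vanish on $S$, and $P(S)$ is the orthogonal projector onto it.

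We rely on the localization theorem for electrical flows. Schild, Rao, and Srivastava [22] proved it with the bound $O(\log^2\nu)$, which would change only the exponent in Theorem 1.1. The following form is due to Gurel-Gurevich, Nachmias, and Sachdeva [13]; see also [12, Lemma 3].

**THEOREM 2.1** ([13]). *Let $B_0$ be the incidence matrix of a graph with $\nu\ge2$ vertices, and let $R$ be a positive diagonal matrix. The orthogonal projector $\Pi$ onto the range of $R^{-1/2}B_0^T$ satisfies $\|\Pi\|_+\le2\ln\nu$.*

Parallel edges may be merged without changing $\|\Pi\|_+$, and disconnected graphs are treated by components. Put $\alpha=1+2\ln(m+1)=O(L)$, and apply the theorem to $G$ with the edges in $S$ deleted. For any basis $Y$ of $\mathcal{C}(S)$ and any positive diagonal $R$, we obtain

$$\|R^{1/2}Y(Y^TRY)^{-1}Y^TR^{1/2}\|_+\le\alpha,\qquad\text{and in particular}\qquad\|P(S)\|_+\le\alpha.\tag{2.1}$$

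### 2.1. A first basis.

We begin with a greedy form of the argument of Ahlswede and Winter [2].

**LEMMA 2.2.** *Suppose that vectors $u_1,u_2,\ldots\in\mathbb{R}^p$ are to be chosen in finitely many steps. At step $k$, whatever the earlier choices, there is a probability distribution on finitely many candidates $u$, with $\|u\|^2\le b$ and $\|\mathbb{E}\,uu^T\|\le\mu_k$. Then the choices can be made so that*

$$\Big\|\sum_ku_ku_k^T\Big\|\le b\ln p+2\sum_k\mu_k .$$

*Proof.* Let $H=b^{-1}\sum_{i<k}u_iu_i^T$. Since $\exp(uu^T/b)\preceq I+2uu^T/b$, the Golden–Thompson inequality gives

$$\operatorname{tr}\exp(H+uu^T/b)\le\operatorname{tr}e^H+(2/b)\,u^Te^Hu .$$

The mean of the right-hand side is at most $(1+2\mu_k/b)\operatorname{tr}e^H$. Choose the candidate that minimizes it. The final trace is at most $p\exp(2\sum_k\mu_k/b)$, and taking logarithms gives the result. ∎

The next construction is a pivoted Cholesky factorization of $P(\emptyset)$. The pivot distribution is that of randomly pivoted Cholesky [6], and a similar harmonic sum appears in [22].

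**LEMMA 2.3.** *The space $\ker B$ has an orthonormal basis $Y$ with $\|Y\|_+^2=O(L^3)$.*

*Proof.* Start with $S=\emptyset$. Suppose that $P=P(S)$ has rank $k>0$. For each $i$ with $P_{ii}>0$, the unit vector $y=Pe_i/\sqrt{P_{ii}}$ spans the orthogonal complement of $\mathcal{C}(S\cup\{i\})$ in $\mathcal{C}(S)$. Choosing such a vector, adding $i$ to $S$, and repeating therefore yields an orthonormal basis.

Give $i$ the probability $P_{ii}/k$. Then $\mathbb{E}\,|y||y|^T=|P|^2/k$, which has norm at most $\alpha^2/k$ by (2.1). Lemma 2.2, applied to the vectors $|y|$, gives

$$\|Y\|_+^2\le\ln n+2\alpha^2\sum_{k=1}^d\frac1k=O(L^3).\qquad∎$$

### 2.2. Differences of projectors.

We next factor the part of the kernel that is lost when a set of edges is deleted. To do so we raise the resistances of those edges gradually.

**LEMMA 2.4.** *If $S\subseteq S'$, then $P(S)-P(S')=FF^T$ for a matrix $F$ with $O(L^2|S'\setminus S|)$ columns and $\|F\|_+^2=O(L^3)$.*

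*Proof.* We may assume that $\mathcal{C}(S)\ne\mathcal{C}(S')$. Let $[Y_1\ Y_2]$ be an orthonormal basis of $\mathcal{C}(S)$ in which $Y_2$ spans $\mathcal{C}(S')$. Let $J$ consist of the columns of the identity indexed by $S'\setminus S$. For $t\ge1$ put

$$R_t=I+(t-1)JJ^T,\qquad M_t=[Y_1\ Y_2]\big([Y_1\ Y_2]^TR_t[Y_1\ Y_2]\big)^{-1}[Y_1\ Y_2]^T .$$

Then $M_1=P(S)$. Since $R_t^{1/2}J=\sqrt t\,J$ and $R_t\succeq I$, (2.1) gives $\|\sqrt t\,M_tJ\|_+\le\alpha$ and $\|tJ^TM_tJ\|_+\le\alpha$.

Let $\delta=1/(2\alpha)$. The Woodbury formula shows that $M_t-M_{(1+\delta)t}=F_tF_t^T$, where

$$F_t=\sqrt{\delta t}\,M_tJ\,(I+\delta tJ^TM_tJ)^{-1/2}.$$

By the binomial series, the last factor has absolute norm at most $(1-1/2)^{-1/2}$. Hence $\|F_t\|_+^2\le2\delta\alpha^2=\alpha$. Starting from $t=1$, we reach a value $t\ge n^3+1$ after $O(\alpha L)$ such steps.

Because $J^TY_2=0$, what remains is

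$$M_t-P(S')=Y_1(Y_1^TR_tY_1)^{-1}Y_1^T,\tag{2.2}$$

which has rank at most $|S'\setminus S|$. To bound it, take $z$ in the range of $Y_1$. Let $z'$ be the sum of those terms in a conformal decomposition of $z$ that meet $S'\setminus S$. Then $z-z'\in\mathcal{C}(S')$ is orthogonal to $z$, so $\|z\|\le\|z'\|$. Each entry of $z'$ has modulus at most $\|J^Tz\|_1$, and therefore $\|z\|\le n\|J^Tz\|$.

It follows that $Y_1^TR_tY_1\succeq nI$. Thus (2.2) has trace at most 1, and it has a factor with at most $|S'\setminus S|$ columns and Frobenius norm at most 1. Placing this factor beside the matrices $F_t$ gives $F$. ∎

### 2.3. A nested basis.

The factor in Lemma 2.4 has linearly dependent columns, so it cannot be part of a basis. We use it instead to rotate $Y$. The rotation is a variant of the block Householder transformations of [23], chosen so that its absolute norm can be controlled.

**THEOREM 2.5.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\emptyset=S_0\subseteq S_1\subseteq\cdots\subseteq S_K$ be sets of edges, with $1\le K\le L$ and $|S_K|\le c_0d/L^9$. Then $\ker B$ has an orthonormal basis $Q=[Q_0\ \cdots\ Q_K]$ such that*

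1. *the columns of $Q_k$ lie in $\mathcal{C}(S_k)$;*
2. *$Q_k$ has $O(L^2|S_{k+1}|)$ columns for each $k<K$;*
3. *$\|Q\|_+=O(L^{11/2})$.*

*Proof.* Take $Y$ from Lemma 2.3. By Lemma 2.4, write $P(S_k)-P(S_{k+1})=F_kF_k^T$, and put

$$F=[F_0\ \cdots\ F_{K-1}],\qquad\Gamma=F^TF,\qquad\widehat F=Y^TF .$$

The number of columns of $F$ is $s=O(c_0d/L^7)$. If $s=0$ we take $Q_K=Y$, so assume that $s\ge1$.

The matrix $FF^T$ is an orthogonal projector, so $\Gamma$ is one too, and $F\Gamma=F$. The ranges of the $F_k$ are mutually orthogonal, so $\Gamma$ is block diagonal. They lie in $\ker B$, so $Y\widehat F=F$ and $\widehat F^T\widehat F=\Gamma$. Moreover,

$$\|F\|_+=O(L^2),\qquad\|\Gamma\|_+=O(L^3),\qquad\|\widehat F\|_+=O(L^{7/2}).\tag{2.3}$$

We first select $s$ distinct rows of $\widehat F$. Since $\|\widehat F\|_F^2=\operatorname{tr}\Gamma\le s$, at least $d/2$ rows have squared norm at most $2s/d$. For small $c_0$ we have $s\le d/4$, so at each step at least $d/4$ of these rows are still unused. If $u^T$ is drawn uniformly from the corresponding rows of $|\widehat F|$, then $\|\mathbb{E}\,uu^T\|\le4\|\widehat F\|_+^2/d$.

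Lemma 2.2 therefore gives a matrix $E\in\mathbb{R}^{d\times s}$, made up of distinct columns of the identity, such that $X=E^T\widehat F$ satisfies

$$\|X\|_+^2\le\frac sd\big(2\ln s+8\|\widehat F\|_+^2\big)=O(c_0).$$

Fix $c_0$ so that $\|X\|_+\le1/2$. Then $T=(I-X)^{-1}$ has $\|T\|_+\le2$, by the Neumann series.

Now define

$$D=\widehat F-E\Gamma,\qquad U=I-DTD^T .$$

We have $D\Gamma=D$ and $X\Gamma=X$. From $T=I+TX$ it follows that $\Gamma T\Gamma=\Gamma T$, and hence $DT\Gamma=DT$. Direct multiplication gives

$$D^T\widehat F=\Gamma(I-X),\qquad D^TD=\Gamma(I-X)+(I-X)^T\Gamma .$$

The second identity implies that $DT^T(D^TD)TD^T=D(T^T+T)D^T$, so $U^TU=I$. The first implies that $U\widehat F=\widehat F-D=E\Gamma$.

Let $Q=YU^T$, which is an orthonormal basis of $\ker B$. Since $YD=(F-YE)\Gamma$ and $DT\Gamma=DT$,

$$Q=Y-(F-YE)T^TD^T .$$

The third assertion now follows from (2.3) and Lemma 2.3.

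Finally, $F^TQ=(U\widehat F)^T=\Gamma E^T$. The $s$ columns of $QE$ correspond, in order, to the columns of $F$. Let $Q_k$ consist of those that correspond to $F_k$, and let $Q_K$ consist of the other $d-s$ columns of $Q$. This gives the second assertion. As $\Gamma$ is block diagonal, $F_l^TQ_k=0$ for $l<k\le K$. Thus $(P(\emptyset)-P(S_k))Q_k=0$, which is the first assertion. ∎

## 3. Sparsifying the basis.

We call $z=\sum a_\gamma\gamma$, with $a_\gamma>0$, an *$h$-decomposition* if every cycle in it has length at most $h$. Its *load* is the vector $\sum a_\gamma|\gamma|$. We show that, once a few edges have been deleted, every circulation has an $h$-decomposition with small load. We then sample from these decompositions.

### 3.1. Short paths.

Consider a connected graph with $p$ edges, $1\le p\le n$. For a set $U$ of vertices, let $\operatorname{vol}U$ be the sum of their degrees and $\partial U$ the set of edges leaving $U$. We call $U$ *$\phi$-sparse* if $\operatorname{vol}U\le p$ and $|\partial U|<\phi\operatorname{vol}U$. A *path system* consists of a root and, for each vertex $v$, a simple path $\pi_v$ from $v$ to the root.

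The next lemma is a version of the short-path routing theorem of Leighton and Rao [16], and we prove it in the form that we need. We use their region-growing lemma [16, Lemma 3]. This states that if a graph with $\nu$ vertices has nonnegative edge lengths of sum $\Sigma$, then for any $\Delta>0$ its vertices can be partitioned, in polynomial time, into parts of radius at most $\Delta$ with $O(\Sigma\log\nu/\Delta)$ edges between different parts.

**LEMMA 3.1.** *There is an absolute constant $C_0\ge1$ such that, for $0<\phi\le1$, we can find either a $\phi$-sparse set or a list of $p$ path systems with the following properties. Every path has at most $C_0L/\phi$ edges and, for a system drawn uniformly from the list,*

$$\sum_v\deg(v)\Pr(f\in\pi_v)\le C_0L/\phi\qquad\text{for every edge }f.$$

*Proof.* We stop if any set that we examine is $\phi$-sparse, so assume that none is. Given edge weights $w_f\ge0$ with sum 1, we first construct one system whose paths have at most $g_0=O(L/\phi)$ edges and for which

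$$\sum_v\deg(v)\,w(\pi_v)\le g_0.\tag{3.1}$$

Apply region growing with lengths $1+pw_f$, choosing $\Delta=O(L/\phi)$ so that fewer than $\phi p$ edges join different parts. If all parts had volume at most $p$, at least $\phi p$ edges would do so. Hence some part $U$ has volume greater than $p$. Take its center as the root, and join the vertices of $U$ to it by shortest paths. These paths have at most $\Delta$ edges and weight at most $\Delta/p$.

We now enlarge $U$ in rounds. Let $\omega>0$ be the volume of its complement, so that $\omega<p$. Use the lengths $1+\omega w_f$, let $V_t$ be the set of vertices at distance greater than $t$ from $U$, and put $\tau=5/\phi$.

We claim that $\operatorname{vol}V_\tau\le\omega/2$. Otherwise $|\partial V_t|\ge\phi\omega/2$ for $0\le t\le\tau$. At most $\omega$ edges occur in these boundaries, and the edge $f$ occurs for a set of $t$ of measure at most $1+\omega w_f$. Integrating over $t$ gives $\tau\phi\omega/2\le2\omega$, a contradiction.

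Each vertex outside $U\cup V_\tau$ can thus be joined to $U$ by a path with at most $\tau$ edges and weight at most $\tau/\omega$. Continue this path to the root along the path already chosen for its endpoint, remove any loops, and add the vertex to $U$.

There are at most $L$ rounds. Each final path uses at most one piece from each round, and only vertices that were outside $U$ at the start of a round use a piece from it. Each round therefore contributes at most $\tau$ to (3.1), while the initial paths contribute at most $2\Delta$. We may take $g_0=2\Delta+L\tau$.

To obtain the list, we repeat this construction $p$ times with multiplicative weights. Let $x^{(i)}_f\le2p$ be the sum of the degrees of the vertices whose paths use $f$ in the $i$th system. For that system, choose $w_f$ proportional to $\exp\big(\sum_{j<i}x_f^{(j)}/(2p)\big)$. By (3.1) and the inequality $e^x\le1+2x$ on $[0,1]$, the sum of these exponentials grows by a factor of at most $1+g_0/p$ at each step. Its final value is at most $pe^{g_0}$, and so $p^{-1}\sum_ix_f^{(i)}\le2(\ln p+g_0)$ for every $f$. ∎

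### 3.2. Short cycles.

We now break long cycles by routing through a random root, in the spirit of Valiant and Brebner [25].

**LEMMA 3.2.** *There is an absolute constant $C_1\ge1$ such that the following holds for every subgraph of $G$ and every $h\ge1$. There are a set $S$ of at most $C_1nL^2/h$ edges and a nonnegative matrix $W$, with $\|W\|\le3$, such that every circulation $z$ on the subgraph that vanishes on $S$ has an $h$-decomposition with load at most $W|z|$ entrywise.*

*Proof.* Let $g=\lfloor h/4\rfloor$. If $g<C_0L$, we take $S$ to contain all edges. Otherwise put $\phi=C_0L/g$ and apply Lemma 3.1 to each component that has an edge. Whenever a $\phi$-sparse set $U$ is found, move $\partial U$ to $S$ and continue with the new components.

Charge each such deletion to the edge ends in $U$, at most $\phi$ to each. The volume of the component containing a charged end is at least halved. Hence $|S|\le2nL\phi=O(nL^2/h)$. At termination every component with an edge has a list of path systems. It suffices to treat one component, since $W$ can be taken block diagonal.

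Take a conformal decomposition of $z$, and keep the cycles of length at most $4g$. On a cycle $\gamma$ of length $l>4g$, mark every $(2g)$th vertex, starting at a uniformly random vertex. The arcs between consecutive marks have at most $2g$ edges, and each vertex is marked with probability $\lceil l/(2g)\rceil/l\le1/g$.

Independently, draw a path system. For consecutive marks $u,v$, form the closed walk that follows the arc from $u$ to $v$, then $\pi_v$, and then $\pi_u$ backwards. These walks have at most $4g\le h$ edges. Their flow vectors sum to $\gamma$, since the path of each mark is traversed once in each direction. Decompose each flow vector conformally, and average over the random choices. This gives an $h$-decomposition of $z$ with polynomially many terms.

Let $\Theta_{fv}=\Pr(f\in\pi_v)$, and let $B_0$ be the incidence matrix of the component. The coefficients of the original cycles through $v$ sum to $\frac12(|B_0||z|)_v$. The load is therefore at most $W|z|$, where

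$$W=I+g^{-1}\Theta|B_0| .$$

By Lemma 3.1, the row sums of $\Theta|B_0|$ are at most $g$ and its column sums are at most $2g$. Hence $\|W\|\le1+\sqrt2$. ∎

### 3.3. Sampling.

Short cycles were used by Chu et al. [7] to sparsify graphs while keeping linear constraints exact. Here we sample them with probabilities that control the row and column variances separately.

We use the matrix Bernstein inequality [24, Theorem 1.6]. Let $X_i$ be independent $n\times d$ random matrices with mean zero and $\|X_i\|\le\rho$. If $\sum\mathbb{E}X_iX_i^T$ and $\sum\mathbb{E}X_i^TX_i$ have norm at most $\sigma^2$, then

$$\Pr\Big(\Big\|\sum X_i\Big\|\ge\eta\Big)\le(n+d)\exp\Big(-\frac{\eta^2/2}{\sigma^2+\rho\eta/3}\Big).\tag{3.2}$$

**LEMMA 3.3.** *Suppose that the $j$th column of $Q\in\mathbb{R}^{n\times d}$ has an $h_j$-decomposition $\sum_\gamma a_{\gamma j}\gamma$, where $h_j\ge1$. Let $\Lambda$ be the matrix whose columns are the loads, and suppose that $\|\Lambda\|\le\beta$, where $\beta\ge1$. Then for $0<\eta\le1$ there is a matrix $Z$ with*

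$$BZ=0,\qquad\|Z-Q\|\le\eta,\qquad\operatorname{nnz}(Z)\le64\,\eta^{-2}L\beta^2\Big(n+\sum_jh_j\Big).$$

*Proof.* Define vectors $v$, $\ell$, and $c$ by $v_j=\sqrt{h_j}$, $\ell=\Lambda v$, and $c=\Lambda^T\mathbf{1}$. Thus $c_j=\sum_\gamma a_{\gamma j}\operatorname{nnz}(\gamma)$. Write $\ell(\gamma)=\ell^T|\gamma|$, and note that $\ell$ is positive on every edge that is used. Put $\tau=8L/\eta^2$ and

$$\omega_{\gamma j}=\frac{\ell(\gamma)}{v_j}+c_j+v_j,\qquad p_{\gamma j}=\min\{1,\tau a_{\gamma j}\omega_{\gamma j}\}.$$

With independent Bernoulli variables $\xi_{\gamma j}$ of mean $p_{\gamma j}$, let

$$Z=\sum_{\gamma,j}\frac{\xi_{\gamma j}a_{\gamma j}}{p_{\gamma j}}\,\gamma e_j^T .$$

Then $BZ=0$, and $Z-Q$ is the sum of the matrices $X_{\gamma j}=(\xi_{\gamma j}/p_{\gamma j}-1)a_{\gamma j}\gamma e_j^T$, which have mean zero.

If $p_{\gamma j}=1$, then $X_{\gamma j}=0$. Otherwise $\|X_{\gamma j}\|\le v_j/(\tau\omega_{\gamma j})\le1/\tau$, and the scalar multiplying $\gamma e_j^T$ has variance at most $a_{\gamma j}/(\tau\omega_{\gamma j})$. The matrix $\sum\mathbb{E}X_{\gamma j}^TX_{\gamma j}$ is diagonal, and its $j$th entry is at most $\sum_\gamma a_{\gamma j}\operatorname{nnz}(\gamma)/(\tau c_j)=1/\tau$.

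For the other variance, the Cauchy–Schwarz inequality gives $(\gamma^Tx)^2\le\ell(\gamma)\sum_{e\in\gamma}x_e^2/\ell_e$. Hence

$$\sum_{\gamma,j}x^T\mathbb{E}X_{\gamma j}X_{\gamma j}^T\,x\le\frac1\tau\sum_{\gamma,j}a_{\gamma j}v_j\sum_{e\in\gamma}\frac{x_e^2}{\ell_e}=\frac1\tau\sum_{e:\,\ell_e>0}\frac{(\Lambda v)_e}{\ell_e}\,x_e^2\le\frac{\|x\|^2}\tau .$$

By (3.2), the probability that $\|Z-Q\|\ge\eta$ is at most $2ne^{-3L}\le1/4$.

Finally, $\operatorname{nnz}(\gamma)/v_j\le v_j$ whenever $\gamma$ occurs in column $j$, and so

$$\mathbb{E}\operatorname{nnz}(Z)\le\tau\sum_{\gamma,j}a_{\gamma j}\operatorname{nnz}(\gamma)\,\omega_{\gamma j}\le\tau\big(\|\Lambda v\|^2+\|c\|^2+c^Tv\big)\le2\tau\beta^2\Big(n+\sum_jh_j\Big).$$

By Markov's inequality, both required bounds hold with probability at least $1/2$. ∎

### 3.4. Proof of Theorem 1.1.

Let $K$ be the largest integer such that $2C_1L^22^K\le c_0d/L^9$. If $K<1$, then $d=O(L^{11})$, and any orthonormal basis has $O(nL^{11})$ nonzeros. Assume therefore that $K\ge1$. Note that $2^K\le d$, so $K\le L$.

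Put $S_0=\emptyset$. For $k=1,\ldots,K$, apply Lemma 3.2 with $h=n/2^k$ to the graph obtained by deleting $S_{k-1}$, and add the resulting set to $S_{k-1}$ to form $S_k$. Then $|S_k|\le2C_1L^22^k$. Every $z\in\mathcal{C}(S_k)$ has an $(n/2^k)$-decomposition with load at most $W_k|z|$, where $\|W_k\|\le3$. For $k=0$ the same is true with $W_0=I$, by conformal decomposition.

Let $Q=[Q_0\ \cdots\ Q_K]$ be the basis that Theorem 2.5 provides for these sets. Decompose the columns of $Q_k$ as above, with $h_j=n/2^k$. The matrix of loads satisfies

$$\|\Lambda\|^2\le9\sum_{k=0}^K\|Q_k\|_+^2=O(L^{12}).$$

For $k<K$ the block $Q_k$ has $O(L^42^k)$ columns. The block $Q_K$ has at most $d$ columns, and $d/2^K=O(L^{11})$ by the choice of $K$. Thus

$$\sum_jh_j=O(KL^4n)+\frac{dn}{2^K}=O(nL^{11}).$$

Lemma 3.3, with $\eta=\epsilon/3$, gives a matrix $Z$ with $BZ=0$ and $O(\epsilon^{-2}nL^{24})$ nonzeros. Since $Q^TQ=I$, we have $\|Z^TZ-I\|\le2\eta+\eta^2\le\epsilon$. ∎

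## 4. Null-space preconditioners.

The basis $Z$ can be used directly in the null-space method. It also supplies the approximation $\widetilde N$ required in [18], for every choice of $B_1$. Partition $A$ conformally with $B=[B_1\ B_2]$, and consider the lower-null preconditioner

$$\mathcal{P}_{ln}=\begin{bmatrix}A_{11}&0&B_1^T\\A_{21}&\widetilde N&B_2^T\\B_1&0&0\end{bmatrix}.$$

**COROLLARY 4.1.** *Let $B$ be a gradient matrix with $B_1$ nonsingular, let $Z$ be as in Theorem 1.1, and let $Z_2$ consist of its last $d$ rows. Then $Z_2$ is nonsingular. Define $\widetilde N^{-1}=Z_2Z_2^T$.*

*Let $A$ be any symmetric matrix that is positive definite on $\ker B$, and let $\mu_1\le\cdots\le\mu_d$ be the eigenvalues of $Y^TAY$ for an orthonormal basis $Y$ of $\ker B$. Then the ordered eigenvalues $\lambda_i$ of $\widetilde N^{-1}N$ are those of $Z^TAZ$, and*

$$(1-\epsilon)\mu_i\le\lambda_i\le(1+\epsilon)\mu_i .$$

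*The eigenvalues of $\mathcal{P}_{ln}^{-1}\mathcal{A}$ are 1 and the $\lambda_i$.*

*Proof.* Since $BZ=0$, (1.2) gives $Z=Z_fZ_2$. As $Z$ has rank $d$, the matrix $Z_2$ is nonsingular, and $\widetilde N^{-1}N$ is similar to $Z_2^TNZ_2=Z^TAZ$. Also $Z=YX$ for a square matrix $X$ with $\|X^TX-I\|\le\epsilon$, so the bounds follow from the Courant–Fischer theorem. The last statement is [18, Theorem 2.5]. ∎

The upper-null and constraint preconditioners have the same eigenvalues [18, Theorems 2.6 and 2.8]. The conjugate gradient method of [18, section 3.3] is equivalent to preconditioned CG on $N$. With $\epsilon=1/2$ it therefore reduces the energy norm of the error by a factor $\delta\in(0,1)$ in $O(\sqrt{\mu_d/\mu_1}\log(2/\delta))$ iterations. Since $B_1$ represents a spanning tree, each iteration costs $O(\operatorname{nnz}(A)+n\log^{24}n)$ operations. The matrix $N$ is never formed, and one $Z$ serves for any sequence of systems that share $B$.

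In particular, if $A$ has bounded condition number, as a mass matrix on a quasi-uniform mesh with bounded coefficient contrast does, then the iteration count is bounded independently of the graph. Like an orthonormal basis, $Z$ does not remove ill conditioning that is due to $A$.

## 5. Lower bounds.

We first show that the columns of $Z$ cannot be taken to be individual cycles. This applies to fundamental bases and to minimum cycle bases, however their columns are scaled.

**PROPOSITION 5.1.** *Let $B=[1\ \cdots\ 1]\in\mathbb{R}^{1\times n}$. If each column of a null-space basis $Z$ is a multiple of a cycle, then $\kappa(Z^TZ)\ge(n-1)/2$.*

*Proof.* The cycles are the vectors $e_i-e_j$, so $ZZ^T$ is the Laplacian of a weighted tree on $n$ nodes. Choose a node whose removal leaves branches of sizes $n_i\le n/2$, and let $\delta$ be its weighted degree. The largest eigenvalue is at least $\delta$.

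Let $x$ vanish at this node and equal an independent random sign on each branch. Then $x^TZZ^Tx=\delta$. The component of $x$ orthogonal to $\mathbf{1}$ has mean square norm $n-1-\sum n_i^2/n\ge(n-1)/2$. Hence the smallest nonzero eigenvalue is at most $2\delta/(n-1)$. ∎

Next we show that, apart from the exponents, the bound in Theorem 1.1 has the right form.

**THEOREM 5.2.** *There are a constant $c>0$ and gradient matrices with arbitrarily large $n$ for which every null-space basis with $\|Z^TZ-I\|\le\epsilon$, $0\le\epsilon<1$, satisfies*

$$\operatorname{nnz}(Z)\ge c\,n\max\big\{\log n,\ \min\{\epsilon^{-1/4},n^{1/32}\}\big\}.$$

*In particular, every orthonormal basis for these matrices has at least $cn^{33/32}$ nonzeros.*

*Proof.* Take connected cubic graphs with $n$ edges and girth at least $\log_2n-O(1)$; these exist by a theorem of Erdős and Sachs [9]. Then $d>n/3$. The support of each column contains a cycle, which gives the bound $cn\log n$.

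Write $\operatorname{nnz}(Z)=sn$, so that $s\ge1/3$. Let $r$ be the largest integer for which $4r+3$ is at most the girth and $288\epsilon^22^r\le1$. Put $k=2^r$, so that $k=\Omega(\min\{\epsilon^{-2},n^{1/4}\})$. It suffices to prove that $s=\Omega(k^{1/8})$, and we may assume that $r\ge6$.

We first approximate $P=P(\emptyset)$. Measure distances between the midpoints of edges. The edges within distance $2r$ of an edge $e$ form a tree, with $2^{i+1}$ edges at distance $i\ge1$. For $f$ in this tree, let $\varsigma_{fe}=\pm1$ according to whether the orientations of $e$ and $f$ agree along the path joining them, with $\varsigma_{ee}=1$. Define $t_e\in\mathbb{R}^n$ to have the entry $\varsigma_{fe}2^{-i}$ at each edge $f$ at distance $i\le2r$, and zeros elsewhere. Then $\|t_e\|^2=\varrho:=3-2/k^2$.

For any circulation $z$ and $1\le i\le2r$, conservation of flow shows that the numbers $\varsigma_{fe}z_f$ at distance $i$ sum to $2z_e$. Hence $t_e^Tz=\varrho z_e$. Let $P_0$ be the matrix with columns $t_e/3$. Since $\operatorname{tr}P=\|P\|_F^2=d>n/3$,

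$$\|P-P_0\|_F^2=d-\frac{2\varrho d}3+\frac{\varrho n}9\le\frac{(3-\varrho)n}9=\frac{2n}{9k^2}.\tag{5.1}$$

Split $ZZ^T=X_0+X_1$, where $X_0$ comes from the columns with at most $k/s$ nonzeros. Then $\operatorname{nnz}(X_0)\le nk$, while $X_1$ has rank at most $s^2n/k$ and norm at most 2.

There are $2nk$ ordered pairs of edges at distance $r$. Let $W_{fe}=\varsigma_{fe}$ for those pairs at which $X_0$ vanishes, and let the other entries of $W$ be zero. In the trace inner product,

$$\langle W,X_0\rangle=0,\qquad\langle W,P_0\rangle\ge n/3,\qquad\|W\|_F^2\le2nk .$$

If $e$ and $f$ are at distance $i\le2r$, then an edge at distance $r$ from both is at distance $r-i/2$ from the middle of the path between them. There are at most $3\cdot2^{r-i/2}$ such edges. Therefore

$$\|W^TW\|_F^2\le n\sum_{i=0}^{2r}2^{i+1}\cdot9\cdot2^{2r-i}\le54\,rnk^2 .$$

Now write $P_0=(P_0-P)+(P-ZZ^T)+X_0+X_1$ and take the inner product with $W$. For the first term we use (5.1), and for the second we use $\|P-ZZ^T\|_F\le\epsilon\sqrt n$. For the last we use Hölder's inequality for the Schatten norms of orders $4$ and $4/3$. This gives

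$$\frac n3\le\frac{2n}{3\sqrt k}+\epsilon n\sqrt{2k}+2(54\,rnk^2)^{1/4}\Big(\frac{s^2n}k\Big)^{3/4}.$$

Each of the first two terms on the right is at most $n/12$. Hence $s=\Omega((k/r)^{1/6})=\Omega(k^{1/8})$. ∎

*Remark 5.3.* Theorem 1.1 fails if three nonzeros per column are allowed. Gallager [10] showed that there are 0–1 matrices with three ones per column and $n/2$ rows for which every nonzero null vector modulo 2 has $\Omega(n)$ nonzeros. The support of a nonzero real null vector contains that of an integer null vector with coprime entries, and the latter is nonzero modulo 2. Every real null-space basis of such a matrix therefore has $\Omega(n^2)$ nonzeros, whatever its condition number.

## 6. Conclusion.

We have shown that the kernel of every gradient matrix has a basis that is almost orthonormal and, to within a polylogarithmic factor, as sparse as the matrix itself. For network constraints the null-space method, and the preconditioners derived from it, can thus have the conditioning of an orthonormal basis at nearly linear cost per iteration. Neither exact orthogonality nor the restriction to bases of cycles is compatible with this in general.

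The result is one of principle. We have not tried to minimize the exponent 24, and with it the bound improves on a dense basis only for extremely large $n$. We report no numerical experiments. It remains to find the true power of $\log n$, and to construct such a basis in nearly linear time.
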